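# How Partial Can a Partial World Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is near-optimal on all but a $\delta$ fraction of depth-$n$ tasks encodes a model of its afforded transitions, provided it fails independently from task to task (Khetarpal et al., 2026). An agent with gaps in its knowledge does not fail independently. How much of the world must it still know? We answer this question for arbitrarily correlated failures. For $\delta$ bounded away from $1/4$ from below, a suitable task distribution forces the agent's first actions to determine, to any fixed accuracy, all but an $O(\delta/n)$ fraction of its affordances. The bound does not depend on the size of the environment, and no distribution of depth-$n$ tasks improves its order. For fixed $\delta\in(0,1/4)$, the optimal mean squared error is $\Theta(1/n)$. The betting tasks used in earlier extraction theorems can leave a fraction of order $1/\sqrt n$ undetermined, however they are chosen. For $\delta>1/4$, at any depth, one agent can be competent in two environments that disagree on every affordance.

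## 1. Introduction

Evidence about a general agent usually takes the form of a pass rate on a distribution of tasks. We would like to know what a pass rate says about the agent's knowledge of its environment. Richens et al. (2025) showed that low regret on *every* sequential task determines the transition probabilities. Khetarpal et al. (2026) restricted the agent to a set of affordances and let it exceed regret $\zeta$ with probability $\delta$. They proved that such an $(n,\zeta,\delta)$-optimal agent encodes each afforded transition to accuracy about $n^{-1/2}$.

Their proof assumes that failures on different tasks are independent. An agent that misunderstands one affordance, however, fails the tasks about that affordance together. If each task concerns a single, uniformly chosen affordance, an agent can be ignorant of a $\delta$ fraction of them at every depth. This raises a question of *coverage*: with the best choice of tasks, on how many affordances must the agent's model be right?

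We determine the answer up to constants. Our contributions are:

1. **A coverage theorem.** For $\delta<1/4$, the agent's first actions determine all but an $O(\delta/n)$ fraction of its affordances, and a model with mean squared error $O(1/n)$ (Theorem 1).
2. **A matching lower bound** for every distribution of depth-$n$ tasks, even when the whole policy can be inspected (Theorem 2).
3. **Two barriers.** Betting tasks cannot do better than order $1/\sqrt n$ (Theorem 3), and the threshold $1/4$ cannot be raised (Theorem 4).

## 2. Preliminaries

**Problem Setting.** A *frame* consists of a finite state set $\mathcal S$, a start state $s_0$, and a set $\mathcal{AF}$ of $N$ afforded state-action pairs. An *environment* $P$ assigns a next-state distribution $P(\cdot\mid e)$ to each affordance $e\in\mathcal{AF}$. Policies use afforded actions only and may depend on the history. A trajectory is a sequence $\tau_0,\tau_1,\dots$ of affordances.

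**Assumption 1.** *Every state can be reached from every other with positive probability using afforded actions. At least two actions $o_0,o_1$ are afforded at $s_0$.*

This is the assumption of Khetarpal et al. (2026), read inside the affordance set, with the agent started at a state where it has a choice.

**Tasks.** We use the sequential tasks of Richens et al. (2025), with the semantics written out by Cifuentes (2026). A sequence of sub-tasks is checked by moving a pointer $t$ along the trajectory, starting from $t=0$. For $G\subseteq\mathcal{AF}$:

- $\mathrm{Now}(G)$ requires $\tau_t\in G$.
- $X(G)$ increases $t$ by one and then requires $\tau_t\in G$.
- $F(G)$ moves the pointer to the first $t'\ge t$ with $\tau_{t'}\in G$, and fails if there is none.

For $g\subseteq\mathcal S$, we write $X(g)$ for the requirement that the next state lie in $g$.

**Definition 1** (Depth-$n$ tasks): *A depth-$n$ task is a disjunction of a set of sequences, each having at most $n$ sub-tasks. These tasks form a finite set $\mathcal T(n)$.*

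**Agents.** An agent $\pi$ assigns a policy to each task. Its regret $\mathbf R_P(\pi,T)$ is the optimal probability of achieving $T$ in $P$ minus the agent's probability of doing so.

**Definition 2** ($(n,\zeta,\delta)$-optimal agent; Khetarpal et al., 2026): *Given a distribution $\mathcal D$ on $\mathcal T(n)$, an agent is $(n,\zeta,\delta)$-optimal in $P$ if*
$$\Pr_{T\sim\mathcal D}\big(\mathbf R_P(\pi,T)\ge\zeta\big)\le\delta .$$

Throughout, $\zeta\in(0,1)$ and $\delta\in[0,1]$. We assume nothing about which tasks the agent fails.

## 3. Coverage Framework

An *extractor* maps an agent to a model $\hat P$. The extractor and the distribution $\mathcal D$ may depend on the frame and on the numerical parameters, but not on $P$. The error at an affordance is
$$\operatorname{err}(e)=\|\hat P(\cdot\mid e)-P(\cdot\mid e)\|_2 ,$$
which bounds the error of every individual transition probability from $e$.

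**Definition 3** (Blind fraction): *The blind fraction $\eta_\epsilon$ is the fraction of affordances with $\operatorname{err}(e)\ge\epsilon$. The mean squared error is $\mathrm{MSE}=N^{-1}\sum_e\operatorname{err}(e)^2$.*

The coverage that competence guarantees is measured by
$$\eta_\epsilon^*(n,\zeta,\delta)=\sup_{\text{frame}}\ \inf_{\mathcal D,\ \text{extractor}}\ \sup_{P,\ \pi}\ \eta_\epsilon .$$
Here $P$ satisfies Assumption 1, and $\pi$ is deterministic and $(n,\zeta,\delta)$-optimal in $P$. We define $\mathrm{MSE}^*$ in the same way.

**Illustration.** The *lever frame* has states $s_0,0,1$. States $0$ and $1$ each afford one action, which returns to $s_0$. The start state affords $o_0$, $o_1$ and $L$ levers, so $N=L+4$. In the environment $P_p$, where $p\in[0,1]^L$, action $o_b$ leads to state $b$. Lever $i$ leads to state $1$ with probability $p_i$ and otherwise to state $0$. Every $P_p$ satisfies Assumption 1. Here our question is how many levers a competent agent can be wrong about when $L$ is much larger than $n$.

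## 4. Theoretical Analysis

Section 4.1 gives the coverage guarantee and Section 4.2 shows that its order is optimal. Sections 4.3 and 4.4 show that the guarantee needs tasks beyond bets and cannot tolerate a failure rate above $1/4$.

### 4.1 Competence on Most Tasks Determines Almost All Affordances

For a deterministic agent, set $\kappa=(1-\zeta)/2$. For a stochastic agent, assume $\zeta<1/2$ and set $\kappa=1/2-\zeta$. For $\delta<1/4$, put
$$\gamma=1-4\delta,\qquad \alpha=\Big(\frac{\kappa\gamma^2}{2000}\Big)^2,\qquad \Lambda=\ln\frac{1+4\delta}{1-4\delta}\le\frac{8\delta}{\gamma}.$$

**Theorem 1** (Coverage under Correlated Failures). *Fix a frame, $n$, $\zeta$ and $\delta<1/4$. For each bound below there are a distribution $\mathcal D$ on $\mathcal T(n)$ and an extractor that reads only first actions, such that the bound holds for every $P$ satisfying Assumption 1 and every agent that is $(n,\zeta,\delta)$-optimal in $P$.*

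*(a) For a given $\epsilon\in(0,\sqrt2]$ with $\alpha\epsilon^2n\ge1$,*
$$\eta_\epsilon\le\frac{2\Lambda}{\alpha\epsilon^2 n}.$$

*(b)*
$$\mathrm{MSE}\le\frac{4(1+\Lambda)}{\alpha n}.$$

For a stochastic agent, the extractor reads the distribution of the first action. Neither bound involves $|\mathcal S|$ or $N$. At $\delta=0$, part (a) gives accuracy $O(n^{-1/2})$ on every affordance.

Appendix A.1 contains the proof. Each task asks for one bit of a random checksum of about $n$ affordances. A mistake on any one of them makes this bit nearly a coin flip, so a small blind fraction causes many failures.

The difficulty is to check the answer at depth $n$. Estimating a sum of $n$ probabilities to constant accuracy takes about $n^2$ trials, while one sequence can inspect only $n$. We therefore have the agent fill a table of about $n^2$ outcomes, and let each of many random sequences inspect one entry per row. The index of the first sequence that matches the table estimates the checksum. The two actions at $s_0$ suffice to mark the rows, whatever the environment.

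### 4.2 No Task Distribution Certifies More

**Theorem 2** (Limit on Coverage). *On the lever frame, let $\mathcal D$ be any distribution on $\mathcal T(n)$. Some deterministic agent is $(n,\zeta,\delta)$-optimal in two deterministic environments that differ on $\lfloor\delta L/n\rfloor$ affordances.*

**Corollary 1.** *Let $\delta<1/4$, $\epsilon\le1/\sqrt2$ and $\alpha\epsilon^2n\ge1$. Then*
$$\frac{\delta}{2n}\le\eta^*_\epsilon\le\frac{16\,\delta}{\gamma\alpha\epsilon^2n},\qquad\quad \frac{\delta}{2n}\le\mathrm{MSE}^*\le\frac{4(1+\Lambda)}{\alpha n}.$$

Both are proved in Appendix A.2. The two theorems also locate the depth at which a partial model must become complete. Fix $\zeta$ and $\epsilon\le1/\sqrt2$, and let $\delta\le1/5$. Depth $O(1+\delta N)$ makes the bound of Theorem 1(a) smaller than $1/N$, so that no affordance is blind. On the lever frame, Theorem 2 shows that depth greater than $\delta(N-4)$ is necessary.

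> **Key Insight I:** Failing a $\delta$ fraction of well-chosen depth-$n$ tasks allows an agent to be ignorant of a $\Theta(\delta/n)$ fraction of its affordances.

### 4.3 Betting Tasks Need Quadratically More Depth

**Definition 4** ($n$-attempt bet): *An $n$-attempt bet consists of two decision trees of depth at most $n$. First action $o_b$ selects tree $b$, and any other first action fails. Each node names an affordance, waits for its next execution, and branches on the outcome. The bet is won on reaching an accepting leaf.*

A bet is a task of depth at most $2n+1$. The counting tasks of Richens et al. (2025), Khetarpal et al. (2026), Nayebi (2026) and Lu et al. (2026) are bets. The definition also permits adaptive tests of many affordances at once.

**Theorem 3** (Limit for Bets). *On the lever frame, let $\mathcal D$ be any distribution of $n$-attempt bets. There are $p,p'$ that differ by $1/4$ in $\lfloor\zeta\delta L/\sqrt n\rfloor$ coordinates, and a deterministic agent that is $(2n+1,\zeta,\delta)$-optimal in both $P_p$ and $P_{p'}$.*

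Appendix A.3 contains the proof. With bets alone and $L$ large, the worst-case values of $\eta_{1/6}$ and $\mathrm{MSE}$ are therefore $\Omega(\zeta\delta/\sqrt n)$. No reweighting or sharper analysis of the earlier task families can give Theorem 1.

### 4.4 Recovery Breaks Down at Failure Rate One Quarter

**Theorem 4** (Sharp Threshold). *For every $\delta>1/4$ there is a frame with the following property. For all $n$, $\zeta$ and $\mathcal D$, some deterministic agent is $(n,\zeta,\delta)$-optimal in two deterministic environments that satisfy Assumption 1 and differ on every affordance.*

Appendix A.4 contains the proof. In one of these two environments, any extractor has $\eta_{1/\sqrt2}\ge1/2$.

> **Key Insight II:** Independent failures can be tolerated at any rate below $1/2$ (Khetarpal et al., 2026). For arbitrary failures the threshold is $1/4$.

## 5. Related Work

Most extraction theorems concern the accuracy of one transition when the agent is competent on every task that probes it. Under relative regret, Richens et al. (2025) obtain error $O(n^{-1/2})$, and Cifuentes (2026) obtains $O(\log n/n)$ and also treats stochastic agents. Goyal and Yadav (2027) extend first-action extraction to observable goals in POMDPs. Lu et al. (2026) certify individual transitions from competence on transition-specific goals. We instead bound how many transitions a single overall pass rate determines.

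The closest result is Theorem 1 of Nayebi (2026). It shows that average normalized regret $\bar\delta$ on uniformly drawn counting tasks gives mean absolute error $O(n^{-1/2}+\bar\delta)$. The second term persists at every depth, and our task distribution removes it. Indeed, average regret $\bar\delta<1/8$ implies Definition 2 for some $\zeta<1/2$ and $\delta<1/4$, by Markov's inequality. Theorem 1(b) then gives mean squared error $O(1/n)$.

Our proofs borrow several ideas:

- Spreading local errors through sparse parities is the principle of XOR codes (Trevisan, 2003; Impagliazzo et al., 2010).
- The randomly shifted one-bit checksum is the quantizer of Boufounos (2012).
- The random sequences adapt the DNF of Talagrand (1996), which O'Donnell and Wimmer (2007) used to approximate majority with terms of square-root width.
- Theorem 2 adapts the certificate argument for the average sensitivity of DNFs (see Boppana, 1997).
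- The gradient bound behind Theorem 3 is a version of the decision-tree inequality of O'Donnell and Servedio (2007). A related quadratic cost arises in replicable estimation of many coins (Hopkins et al., 2024).
- Theorem 4 uses the counting argument of Plotkin (1960).

## 6. Discussion

Depth controls how much of the world a competent agent must model, in addition to how precisely. Theorem 1 also lets us deduce distribution-robust affordances from competence. Suppose the dynamics are random, and one agent is $(n,\zeta,\delta)$-optimal on our tasks in every realization. The extracted $\hat P$ is the same for all realizations. Let $\eta$ be the bound in Theorem 1(a). By Markov's inequality, all but an $\eta/\delta'$ fraction of affordances satisfy $\Pr(\operatorname{err}(e)\ge\epsilon)\le\delta'$. They form a $\delta'$-robust $\epsilon$-affordance set in the sense of Khetarpal et al. (2026), with $\hat P$ as the intent model and distance measured on next states.

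The results concern the information contained in a policy. Our tasks are designed for extraction and have exponentially many disjuncts, the extractor searches over all models, and the constants are not optimized. The upper and lower bounds on $\eta^*_\epsilon$ match in $n$ and $\delta$ when $\zeta$ and $\epsilon$ are fixed and $\delta$ is bounded away from $1/4$. We leave open the optimal dependence on $\epsilon$, the case $\delta=1/4$, and whether short task descriptions can achieve the same coverage.

## Impact Statement

This work is theoretical. It describes what a pass rate can and cannot certify about an agent's knowledge, which may inform the design of evaluations.

# Appendix

## A. Theoretical Derivations

### A.1 Proof of Theorem 1

**Setup.** Let $V_b(T,P)$ be the best probability of achieving $T$ in $P$ with first action $o_b$. Fix distinct affordances $e_1,\dots,e_m$.

An *outcome table* with $R$ rows is an array $Y$ of independent entries $Y_{rj}\sim P(\cdot\mid e_j)$. A *word* of length $R$ is a list $((j_r,g_r))_{r\le R}$ with $j_r\in\{1,\dots,m\}$ and $g_r\subseteq\mathcal S$. The word *matches* $Y$ if $Y_{r,j_r}\in g_r$ for every $r$.

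**Lemma 1** (Tasks can read tables). *For any sets $\Phi_0,\Phi_1$ of words of length $R$, there is a task $T\in\mathcal T(6R+3)$ such that, in every $P$ satisfying Assumption 1,*
$$V_b(T,P)=\Pr(\text{some word of }\Phi_b\text{ matches }Y),\qquad b=0,1.$$
*Any other first action fails $T$.*

*Proof.* Write $z_b=(s_0,o_b)$. Let $t_1$ be the first time $t\ge1$ with $\tau_t=z_0$. Let $t_r'$ be the first occurrence of $z_1$ after $t_r$, and $t_{r+1}$ the first occurrence of $z_0$ after $t'_r$. *Round* $r$ is the interval $[t_r,t_{r+1})$. Define the blocks
$$
\begin{aligned}
A(e,g)&=\langle F(\{e,z_1\}),\ \mathrm{Now}(e),\ X(g),\ F(z_1),\ F(z_0)\rangle &&(e\ne z_1),\\
B(e,g)&=\langle F(\{e,z_1\}),\ \mathrm{Now}(z_1),\ F(\{e,z_0\}),\ \mathrm{Now}(e),\ X(g),\ F(z_0)\rangle &&(e\ne z_0).
\end{aligned}
$$
Start the pointer at $t_r$. Block $A(e,g)$ passes exactly when the round ends, the first execution of $e$ in the round lies in $[t_r,t_r')$, and its outcome is in $g$. Block $B(e,g)$ does the same for $[t_r',t_{r+1})$. Both leave the pointer at $t_{r+1}$.

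For each $b$ and each word of $\Phi_b$, include in $T$ all sequences of the following form: first $\langle\mathrm{Now}(z_b),X(\mathcal{AF}),F(z_0)\rangle$, and then, for $r=1,\dots,R$, one of $A(e_{j_r},g_r)$ and $B(e_{j_r},g_r)$. The depth is at most $6R+3$.

*Upper bound on $V_b$.* Draw $Y$ in advance. Use $Y_{rj}$ as the outcome of the first execution of $e_j$ in round $r$, and use fresh randomness for all other transitions. Each entry is used at most once and is independent of the history before its use, so the trajectory has the correct law under every policy. Success after first action $o_b$ implies that a word of $\Phi_b$ matches $Y$.

*Attainment.* It suffices to give a policy that almost surely completes every round and executes every affordance in each. Let $\mathcal S_i$ be the set of states reachable from $s_0$ without using $z_{1-i}$. A shortest positive-probability path from $s_0$ acts at $s_0$ only once, so $\mathcal S_0\cup\mathcal S_1=\mathcal S$. A shortest path to $s_0$ never acts at $s_0$. Hence *walk $i$*, which chooses uniformly among the afforded actions other than $z_{1-i}$, is an irreducible finite Markov chain on $\mathcal S_i$.

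After the first action, return to $s_0$ by acting uniformly at random. In each round, do the following for $i=0$ and then for $i=1$. Execute $z_i$, and follow walk $i$ until it has executed every affordance available to it and is back at $s_0$. Each phase ends almost surely, and the two phases together cover $\mathcal{AF}$. ∎

**The checksum.** Let $\ell\ge4m$ and $\theta=\sqrt{m/\ell}\le1/2$. Draw independent uniform weights $c_j(s)\in[-1,1]$, and set
$$\sigma(P)=\sum_{j=1}^m\sum_{s\in\mathcal S}c_j(s)\,P(s\mid e_j).$$
Given $c$, draw two lists $w_1^\pm,w_2^\pm,\dots$ of words of length $\ell$, with all letters independent. In a letter $(j,g)$ of $w^\pm_k$, the index $j$ is uniform, and $g$ contains each state $s$ independently with probability $(1\pm\theta c_j(s))/2$.

Let $Y^+,Y^-$ be outcome tables with $\ell$ rows, independent of each other and of these choices. Let $K^\pm$ be the least $k$ such that $w_k^\pm$ matches $Y^\pm$. Define the decreasing function $y(k)=\theta\ln(2^\ell/k)$.

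**Lemma 2** (The first match estimates the checksum). *For every $P$, averaging over weights, words and tables,*
$$\mathbb E\,|y(K^+)-\sigma(P)|\le4\theta,\qquad \mathbb E\,|{-y(K^-)}-\sigma(P)|\le4\theta .$$

*Proof.* The second bound follows from the first by replacing $c$ with $-c$. Put $x_r=m^{-1}\sum_jc_j(Y^+_{rj})\in[-1,1]$. Given $c$ and $Y^+$, the index $K^+$ is geometric with success probability
$$Z=2^{-\ell}\prod_{r=1}^{\ell}(1+\theta x_r)>0 .$$
Therefore
$$y(K^+)-\sigma(P)=\Big(\theta^2\sum_rx_r-\sigma(P)\Big)+\theta\sum_r\big(\ln(1+\theta x_r)-\theta x_r\big)-\theta\ln(K^+Z).$$

Given $c$, the quantity $\theta^2\sum_rx_r=\ell^{-1}\sum_{r,j}c_j(Y^+_{rj})$ has mean $\sigma(P)$ and variance at most $m/\ell=\theta^2$. So the first term has expected absolute value at most $\theta$.

Given $Y^+$, the $m$ weights appearing in $x_r$ are independent and centered, so $\mathbb Ex_r^2=1/(3m)$. Since $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$, the second term contributes at most $\theta^3\ell/(3m)=\theta/3$.

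For $\lambda\ge0$, a union bound gives $\Pr(K^+Z<\exp(-\lambda)\mid Z)\le\exp(-\lambda)$. Also,
$$\Pr\big(K^+Z>\exp\lambda\mid Z\big)=(1-Z)^{\lfloor\exp(\lambda)/Z\rfloor}\le\exp(1-\exp\lambda)\le\exp(-\lambda).$$
Integrating over $\lambda$ gives $\mathbb E|\ln(K^+Z)|\le2$. The three contributions sum to less than $4\theta$. ∎

**The random task.** Fix $W>0$, draw an independent uniform $U\in[0,2W)$, and let $\operatorname{cell}(x)=\lfloor(x+U)/W\rfloor$. Call a pair of indices $(u,v)$ *$b$-admissible* if some integer $k\equiv b\pmod2$ satisfies
$$\operatorname{cell}(-y(v))\le k\le\operatorname{cell}(y(u)).$$
Let $\Phi_b$ be the set of concatenations $w_u^+w_v^-$ over the $b$-admissible pairs. Let $T$ be the task given by Lemma 1 with $R=2\ell$. Its depth is at most $12\ell+3$, and its construction does not use $P$.

Decreasing $u$ or $v$ preserves admissibility. Stacking $Y^+$ above $Y^-$ in Lemma 1 therefore gives
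$$V_b(T,P)=\Pr_{Y^+,Y^-}\big((K^+,K^-)\text{ is }b\text{-admissible}\big).\tag{1}$$

Say that $T$ *has answer $b$ in $P$* if $V_b(T,P)\ge1-\kappa$ and $V_{1-b}(T,P)\le\kappa$. Since $\kappa<1/2$, a task has at most one answer in each environment.

**Lemma 3** (Different environments give different answers). *Let $P,Q$ satisfy Assumption 1, with $\sum_j\|P(\cdot\mid e_j)-Q(\cdot\mid e_j)\|_2^2\ge\epsilon^2$. Then $T$ has opposite answers in $P$ and $Q$ with probability at least*
$$\frac12-\frac{W}{3\epsilon}-\frac{16\theta}{\kappa W}.$$

*Proof.* Let $b(P)=\operatorname{cell}(\sigma(P))\bmod2$. If $y(K^+)$ and $-y(K^-)$ both lie in the cell of $\sigma(P)$, then $(K^+,K^-)$ is $b$-admissible exactly for $b=b(P)$.

Two fixed reals $x,x'$ lie in different cells with probability at most $|x-x'|/W$ over $U$. By Lemma 2, at least one of the two estimates leaves the cell of $\sigma(P)$ with probability at most $8\theta/W$. Apply Markov's inequality to the conditional probability of this event given the weights, the words and $U$. With (1), this yields
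$$\Pr\big(T\text{ does not have answer }b(P)\text{ in }P\big)\le\frac{8\theta}{\kappa W}.\tag{2}$$
The same bound holds for $Q$.

Let $D=\sigma(P)-\sigma(Q)$. Given $c$, the probability that $b(P)\ne b(Q)$ is the triangle wave
$$\operatorname{dist}(D/W,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos(k\pi D/W)}{k^2}.$$

We use the inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$. For $x^2\ge3/2$ it follows from $\sin^2x\le1$. For $0<|x|<\pi$ it follows from
$$\frac1{\sin^2x}=\sum_{k\in\mathbb Z}\frac1{(x-k\pi)^2}\ge\frac1{x^2}+\frac13,$$
where we paired $k$ with $-k$ and used convexity.

The variable $D$ is a linear combination of independent uniform weights, with coefficients $a_i$ satisfying $\sum_ia_i^2\ge\epsilon^2$. Thus, for $t\ge\pi/W$,
$$|\mathbb E\cos(tD)|=\prod_{i:\,a_i\neq0}\Big|\frac{\sin(ta_i)}{ta_i}\Big|\le\Big(1+\frac{t^2\epsilon^2}3\Big)^{-1/2}\le\frac{\sqrt3\,W}{\pi\epsilon}.$$
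Since $\frac4{\pi^2}\sum_{k\text{ odd}}k^{-2}=\frac12$ and $\frac{\sqrt3}{2\pi}<\frac13$, we get $\Pr(b(P)\ne b(Q))\ge\frac12-\frac W{3\epsilon}$. Subtracting (2) for both environments proves the lemma. ∎

**Proof of Theorem 1.** Let $\epsilon\le\sqrt2$ satisfy $\alpha\epsilon^2n\ge1$, and choose
$$M=\lfloor\alpha\epsilon^2n\rfloor,\qquad m=\min(M,N),\qquad \ell=\Big\lfloor\frac{n-3}{12}\Big\rfloor,\qquad W=\frac{3\epsilon\gamma}8 .$$
The distribution $\mathcal D$ samples $e_1,\dots,e_m$ uniformly without replacement and then builds the random task above, which has depth at most $n$.

The hypothesis forces $n\ge28$. Hence $\ell\ge n/24$ and $\theta\le\epsilon\sqrt{24\alpha}\le\kappa\gamma^2\epsilon/400\le1/2$. The bound in Lemma 3 is then at least
$$\frac12-\frac\gamma8-\frac\gamma8=\frac14+\delta .\tag{3}$$

*The extractor.* Let $a(T)\in\{0,1\}$ record which of $o_0,o_1$ the agent is more likely to take first, with ties resolved as $0$. Call $Q$ *compatible* if it satisfies Assumption 1 and
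$$\Pr_{T\sim\mathcal D}\big(T\text{ has answer }1-a(T)\text{ in }Q\big)\le\delta .$$
The extractor returns any compatible $\hat P$.

*The true environment is compatible.* Suppose $T$ has answer $b\ne a(T)$ in $P$, and the agent takes $o_b$ first with probability $x$. It succeeds with probability at most $xV_b+(1-x)\kappa$, so its regret is at least $(1-x)(1-2\kappa)$. For a deterministic agent $x=0$, and for a stochastic agent $x\le1/2$. In either case the choice of $\kappa$ makes the regret at least $\zeta$. Such tasks have total mass at most $\delta$.

*Compatible environments are close.* If a task has opposite answers in $P$ and $\hat P$, then $a(T)$ disagrees with one of them. These tasks therefore have mass at most $2\delta$. By Lemma 3 and (3),
$$\Pr\Big(\sum_{j=1}^m\operatorname{err}(e_j)^2<\epsilon^2\Big)\ \ge\ 1-\frac{2\delta}{1/4+\delta}=\exp(-\Lambda).\tag{4}$$

*Part (a).* If $M\ge N$, the sample is all of $\mathcal{AF}$. The event in (4) is then deterministic and has positive probability, so $\eta_\epsilon=0$. Otherwise the event requires the sample to avoid every blind affordance, which has probability at most $(1-\eta_\epsilon)^M\le\exp(-\eta_\epsilon M)$. Hence $\eta_\epsilon\le\Lambda/M\le2\Lambda/(\alpha\epsilon^2n)$.

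*Part (b).* Since $\mathrm{MSE}\le2$, we may assume $\alpha n\ge1$. If $N\le2\alpha n$, take $\epsilon^2=N/(\alpha n)$. Then $m=N$, and (4) gives $\mathrm{MSE}<\epsilon^2/N=1/(\alpha n)$.

Otherwise take $\epsilon=\sqrt2$, so that $m=M\ge\alpha n$. Put $\xi_e=\operatorname{err}(e)^2/2\in[0,1]$. By Maclaurin's inequality, the expected product of $m$ nonnegative numbers sampled without replacement is at most the $m$-th power of the population mean. Using $\exp(-\xi)\le1-\xi/2$ on $[0,1]$,
$$\exp(-\Lambda)\le\Pr\Big(\sum_j\xi_{e_j}<1\Big)\le\exp(1)\,\mathbb E\prod_j\exp(-\xi_{e_j})\le\exp\Big(1-\frac{m\cdot\mathrm{MSE}}4\Big).$$
Thus $\mathrm{MSE}\le4(1+\Lambda)/(\alpha n)$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Let $P_0$ be the environment in which every lever leads to state $0$. We first show that any task $T\in\mathcal T(n)$ achievable in $P_0$ is achieved by a plan that uses at most $n$ levers.

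Take a trajectory satisfying one of the sequences of $T$. Split it into two-step excursions from $s_0$. Mark the position of the pointer after each sub-task, and delete every excursion that has no mark. At most $n$ excursions remain. Continue after them by always choosing $o_0$ at $s_0$.

The result is a trajectory of $P_0$, and it satisfies the same sequence. Indeed, by induction the pointer lands on the same marked steps. A $\mathrm{Now}$ test is unchanged. The two positions involved in an $X$ test stay adjacent. The first hit of an $F$ test remains first, because only steps before it have been removed from its search. If the first sub-task is $\mathrm{Now}$ or $X$, the first excursion is marked and is kept.

Let $C(T)$ be the set of levers in this plan, and put $C(T)=\emptyset$ if $T$ is not achievable in $P_0$. Then $\sum_i\Pr(i\in C(T))\le n$. Let $J$ consist of the $d=\lfloor\delta L/n\rfloor$ levers least likely to lie in $C(T)$, so that
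$$\Pr\big(C(T)\cap J\ne\emptyset\big)\le dn/L\le\delta .$$

Let $P'$ send the levers of $J$ to state $1$ and all others to state $0$. The agent follows the short plan when $T$ is achievable in $P_0$, and an optimal plan for $P'$ otherwise. Its regret in $P_0$ is always zero. Its regret in $P'$ is zero unless $C(T)$ meets $J$. This proves Theorem 2.

On each lever of $J$, the two environments are at distance $\sqrt2$, and an extractor returns the same $\hat P$ for both. At such a lever, one of the two errors is at least $1/\sqrt2$, and their squares sum to at least $1$. For $\epsilon\le1/\sqrt2$, the worst-case values of $\eta_\epsilon$ and $\mathrm{MSE}$ are therefore at least $d/(2N)$. This tends to $\delta/(2n)$ as $L\to\infty$. The upper bounds in Corollary 1 follow from Theorem 1. ∎

### A.3 Proof of Theorem 3

Fix a bet $T$, and let $v_b(p)$ be the acceptance probability of tree $b$ in $P_p$. No policy with first action $o_b$ succeeds with higher probability. The policy that executes each requested affordance in turn attains $v_b(p)$, using $o_0$ or $o_1$ when it must reach state $0$ or $1$. This policy does not depend on $p$.

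Let $p\in[1/4,3/4]^L$ and fix signs $\omega_i\in\{\pm1\}$. Differentiating the probability of each path of the tree gives
$$\sum_i\omega_i\,\partial_iv_b(p)=\mathbb E[\mathbf 1_{\text{accept}}H],\qquad H=\sum_t\omega_{i_t}\frac{B_t-p_{i_t}}{p_{i_t}(1-p_{i_t})}.$$
Here $i_t$ and $B_t$ are the lever and the outcome at the $t$-th lever node visited. The variable $H$ is a sum of at most $n$ martingale differences, each with conditional variance at most $16/3$. Hence
$$\mathbb E[\mathbf 1_{\text{accept}}H]=\mathbb E\big[(\mathbf 1_{\text{accept}}-\tfrac12)H\big]\le\tfrac12\sqrt{16n/3}\le2\sqrt n .$$
So $f_T=v_1-v_0$ satisfies $\|\nabla f_T\|_1\le4\sqrt n$.

Draw $p$ uniformly from $[1/4,3/4)^L$. Independently draw a uniform set $J$ of $d=\lfloor\zeta\delta L/\sqrt n\rfloor$ levers. Obtain $p'$ by shifting each coordinate in $J$ by $1/4$, cyclically within $[1/4,3/4)$.

Make these changes one at a time, so that every intermediate vector is uniform. Changing coordinate $i$ alters $f_T$ by at most $\int_{1/4}^{3/4}|\partial_if_T|\,dp_i$, which has expectation $\frac12\mathbb E|\partial_if_T|$. Therefore
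$$\mathbb E|f_T(p)-f_T(p')|\le\frac d{2L}\,\mathbb E\|\nabla f_T\|_1\le2\zeta\delta .$$
Averaging over $T$ and applying Markov's inequality, some fixed pair $p,p'$ satisfies
$$\Pr_{T\sim\mathcal D}\big(|f_T(p)-f_T(p')|\ge2\zeta\big)\le\delta .$$

Let the agent begin with $o_1$ if $f_T(p)+f_T(p')\ge0$ and with $o_0$ otherwise, and then execute the requested affordances. Its regret reaches $\zeta$ in either environment only if $f_T(p)$ and $f_T(p')$ have opposite signs and both have magnitude at least $\zeta$. This has probability at most $\delta$. ∎

### A.4 Proof of Theorem 4

Put $\lambda=\delta-1/4$, and take a prime $q>1+2^{1/\lambda}(1+1/\lambda)$. Let $\mathcal S=\mathbb Z_q$ and $s_0=0$, with two actions afforded at $0$ and one at every other state. For $k=1,\dots,q-1$, let $P^{(k)}$ move $s$ to $s+k$ under every action. These environments satisfy Assumption 1, and any two of them differ on every affordance.

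The first transition reveals $k$. A single agent can therefore continue optimally in all these environments after its first action. Let $a_k(T)\in\{0,1\}$ index an optimal first action for $T$ in $P^{(k)}$.

At most $1/\lambda$ tasks have mass greater than $\lambda$. By the pigeonhole principle, some $K\ge1+1/\lambda$ environments have the same $a_k(T)$ on all of those tasks. On any task, at most $K^2/4$ pairs of these environments disagree. Hence some pair $k,k'$ disagrees on a set of tasks $\mathcal B$ of mass at most
$$\frac{K^2/4}{\binom K2}=\frac12+\frac1{2(K-1)}\le\frac12+\lambda .$$

Every task in $\mathcal B$ has mass at most $\lambda$. Assign these tasks one at a time to the lighter of two parts. The masses of the parts then differ by at most $\lambda$, so each is at most $1/4+\lambda=\delta$.

Let the agent begin with $a_k(T)$ on the first part, with $a_{k'}(T)$ on the second, and with their common value outside $\mathcal B$. In each of $P^{(k)}$ and $P^{(k')}$, its regret is zero outside a set of tasks of mass at most $\delta$. ∎
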